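\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent\textit{Proof.} }{\hfill$\Box$\bigskip}

\begin{document}

\begin{center}
{\Large\textbf{Universal minimax optimality of the generalized maximum mean discrepancy for the $k$-sample problem with many samples}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We study the power of the test for equality of $k$ distributions built on the generalized maximum mean discrepancy. When the samples are numerous compared with their sizes, this test, with one well-chosen kernel and a permutation threshold, is shown to be minimax for every symmetric star-shaped class of bounded departures from the null hypothesis and for every norm used to measure them. A single modulus of continuity gives the optimal separation up to constants in finite samples. For compact classes and equal sample sizes it gives the exact asymptotic constant, even if the average distribution is unknown. The required relation between the number and the size of the samples cannot be improved in general, up to logarithmic factors.

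\section{Introduction}

\noindent Deciding whether $k$ independent samples share one distribution is among the oldest questions of nonparametric statistics, and each classical answer is tied to a particular way of comparing distribution functions (Kiefer, 1959; Scholz and Stephens, 1987; Zhang and Wu, 2007). For $k=2$, Gretton et al (2012) used instead the maximum mean discrepancy (MMD) of a kernel. Balogoun et al (2018) combined the pairwise MMDs into the generalized maximum mean discrepancy (GMMD), found the null limit law of its estimator for fixed $k$, and observed in simulations that the resulting test was more powerful than its competitors. This raises a general question: when is there nothing to gain by using any test other than a GMMD test?

For $k=2$, the known answers concern particular alternatives, typically Sobolev or H\"older balls separated in a Hilbertian distance (Kim et al, 2022; Schrab et al, 2023; Li and Yuan, 2024; Hagrass et al, 2024). Some restriction is to be expected. In Gaussian models, quadratic tests are optimal for ellipsoids and other quadratically convex sets (Ermakov, 1990; Ingster and Suslina, 2003; Li and Neykov, 2023), but spatially inhomogeneous alternatives call for other tests (Lepski and Spokoiny, 1999). For large $k$, Zhan and Hart (2014) obtained the limit law and local power of a test comparing many densities. Kim (2021) proved that the largest pairwise MMD is rate optimal against sparse alternatives separated in MMD, and left other metrics open. Optimal rates are also known for finite sample spaces in total variation (Levi et al, 2013; Diakonikolas and Kane, 2016) and for binomial data (Kania et al, 2025). Each of these results deals with a specific model and a specific distance.

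We show that, with many samples, the restriction to special geometries disappears. If the sample sizes are bounded, a GMMD test is minimax up to a constant factor for \emph{every} symmetric star-shaped class of bounded departures and \emph{every} norm, and the factor depends on neither. The same holds for growing, comparable sample sizes under a condition on Kolmogorov widths (Theorem \ref{rate}). For compact classes and equal sizes, the factor tends to one (Theorem \ref{sharp}). The optimal kernel is, up to normalization and a vanishing correction, the between-sample covariance kernel of the least favourable alternative.

Several ideas are borrowed. Moduli of continuity as a description of minimax risks are due to Donoho and Liu (1991). Polyanskiy and Wu (2019) used the fact that a problem with many parameters becomes convex in their empirical distribution; this yields estimators that are optimal up to constants and average an unspecified function of each observation. Minimizing a norm over a convex set of second moments is the method of Ermakov (1990) and of Ingster and Suslina (2003). That the score for a small random effect is quadratic is classical in parametric models (Liang, 1987; Zhu and Zhang, 2006). Our finite-sample control of the permutation threshold follows the two-moment method of Kim et al (2022).

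Section 2 sets up the problem and Section 3 defines the modulus. The two theorems are stated and proved in Section 4. Section 5 computes an exact constant for a Kolmogorov--Smirnov distance, finds the rate $k^{-1/(d+2)}$ for the half-space distance in $\mathbb{R}^d$, and shows that the width condition is needed.

\section{Notation and preliminaries}

\noindent Let $(\mathcal{X},\mathcal{B},\mu)$ be a probability space. Densities are taken with respect to $\mu$, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle_2$ refer to $L^2(\mu)$. A \emph{kernel} is a bounded, measurable, symmetric, positive semi-definite function $K$ on $\mathcal{X}^2$. We write $\Hk$ for its reproducing kernel Hilbert space, $\|K\|_\infty=\sup_xK(x,x)$, and $\|K\|_\Q$ for its norm in $L^2(\Q\otimes\Q)$. The mean element of a law $\Pb_j$ is $m_j=\int K(x,\cdot)\,d\Pb_j(x)$. We put
\[
|f|_K^2=\iint K(x,y)f(x)f(y)\,d\mu(x)\,d\mu(y),
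\]
so that the MMD between laws with densities $p_j,p_\ell$ is $\|m_j-m_\ell\|_\Hk=|p_j-p_\ell|_K$. For $g\in\Hk$, the reproducing property and the Cauchy--Schwarz inequality give
\[
\Big(\int g^2d\Q\Big)^2\le\|g\|_\Hk^2\iint K(x,y)g(x)g(y)\,d\Q\,d\Q\le\|g\|_\Hk^2\|K\|_\Q\int g^2d\Q,
\]
and hence
\begin{equation}\label{emb}
\int g^2d\Q\le\|K\|_\Q\,\|g\|_\Hk^2 .
\end{equation}

We observe $k\ge2$ independent i.i.d.\ samples $X^{(j)}_1,\dots,X^{(j)}_{n_j}$ with laws $\Pb_j$, and we test $\mathscr{H}_0:\Pb_1=\cdots=\Pb_k$. Put $n=\sum_jn_j$, $N_-=\min_jn_j$ and $N_+=\max_jn_j$; we always assume $N_-\ge2$. The alternatives are described by a class $\F$ of departures and a measure $\Delta$ of their size, subject only to the following assumptions.

\medskip
\noindent$(\mathscr{A}_1)$: Every $f\in\F$ is measurable with $|f|\le1$ and $\int f\,d\mu=0$, and $tf\in\F$ for $|t|\le1$.

\medskip
\noindent$(\mathscr{A}_2)$: The map $\Delta:\F\to[0,\infty)$ is bounded and not identically zero, and $\Delta(tf)=|t|\Delta(f)$ for $|t|\le1$.
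\medskip

\noindent Neither $\F$ nor $\Delta$ has to be convex. For instance, $\F$ may consist of Besov functions, sparse expansions or neural networks, and $\Delta$ may be an $L^p$ norm or any integral probability metric.

Fix $B\ge2$. We denote by $\Theta(\eps)$ the set of $k$-tuples $\theta=(p_1,\dots,p_k)$ of densities bounded by $B$ such that
\[
f_j:=p_j-\frac1k\sum_{\ell=1}^kp_\ell\in\F\ \text{ for all }j,\qquad\frac1k\sum_{j=1}^k\Delta(f_j)^2\ge\eps^2 .
\]
When $\Delta$ is a seminorm, the last average is within a factor $4$ of the pairwise quantity $k^{-2}\sum_{j,\ell}\Delta(p_j-p_\ell)^2$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test $\psi$ has level $\alpha$ if $\E\psi\le\alpha$ under $\mathscr{H}_0$, whatever the common law. Its separation and the minimax separation are
\[
\rho(\psi)=\inf\Big\{\eps>0:\inf_{\theta\in\Theta(\eps)}\E_\theta\psi\ge1-\beta\Big\},\qquad\rho^*=\inf_{\psi\text{ of level }\alpha}\rho(\psi),
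\]
where the least power over an empty set is taken to be $1$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Finally, the Kolmogorov width $w_D$ is the infimum of $\sup_{f\in\F}\|f-\Pi f\|_2$ over the orthogonal projections $\Pi$ of rank at most $D$. The meaning of ``many samples'' is that
\[
\tau=\inf_{D\ge0}\Big\{\sqrt{D/k}+N_+w_D^2\Big\}
\]
is bounded, or tends to zero.

\section{The covariance modulus}

\noindent Let $\mathscr{G}$ be the set of finitely supported probability measures on $\F$. For $G\in\mathscr{G}$, put
\[
C_G(x,y)=\int f(x)f(y)\,dG(f),\qquad\Delta(G)^2=\int\Delta(f)^2\,dG(f).
\]
Both are linear in $G$, and $C_G$ is a kernel. To an alternative $\theta$ we attach $G_\theta=k^{-1}\sum_j\delta_{f_j}$. For a measurable function $q$ bounded away from $0$ and $\infty$, let
\[
\langle C,C'\rangle_{(q)}=\iint\frac{C(x,y)C'(x,y)}{q(x)q(y)}\,d\mu(x)\,d\mu(y),
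\]
with norm $\|\cdot\|_{(q)}$. If $f,f'$ are independent with law $G$, then $\|C_G\|_{(q)}^2=\E\langle f,f'/q\rangle_2^2$.

\bigskip
\noindent\textbf{Definition 1.} The covariance modulus of $(\F,\Delta)$ at $q$ is
\[
\omega_q(r)=\sup\big\{\Delta(G):G\in\mathscr{G},\ \|C_G\|_{(q)}\le r\big\},\qquad r>0 .
\]
We write $\omega$ when $q=1$.

\begin{lem}\label{mod}
(i) For $\lambda\ge1$, one has $0<\omega_q(r)\le\omega_q(\lambda r)\le\sqrt\lambda\,\omega_q(r)$.

\noindent(ii) Let $\eps>\omega_q(r)$ and suppose that $\mathscr{C}=\{C_G:\Delta(G)\ge\eps\}$ is not empty. Then some $C^*\in\mathscr{C}$ satisfies $\|C^*\|_{(q)}>r$ and
\[
\langle C^*,C\rangle_{(q)}\ge r\,\|C^*\|_{(q)}\quad\text{for all }C\in\mathscr{C}.
\]
(iii) For an orthogonal projection $\Pi$ of rank at most $D$, one has $\int\|\Pi f\|_2^2\,dG\le\sqrt D\,\|C_G\|_{(1)}$. Consequently $\int\|f\|_2^2\,dG\le\sqrt D\,\|C_G\|_{(1)}+w_D^2$.
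\end{lem}

\begin{pf}
(i) Replacing every $f$ by $f/\sqrt\lambda$ divides both $C_G$ and $\Delta(G)^2$ by $\lambda$. This gives the last inequality, and also positivity.

(ii) The set $\mathscr{C}$ is convex and bounded. The element $C^\circ$ of least norm in its closure satisfies $\langle C^\circ,C\rangle_{(q)}\ge\|C^\circ\|_{(q)}^2$ for all $C\in\mathscr{C}$. By (i), $\eps>\omega_q(r')$ for some $r'>r$, so that $\|C^\circ\|_{(q)}\ge r'>r$. Any $C^*\in\mathscr{C}$ close enough to $C^\circ$ is then suitable.

(iii) If $(e_i)$ is an orthonormal basis of the range of $\Pi$, then $\int\|\Pi f\|_2^2\,dG=\langle C_G,\sum_ie_i\otimes e_i\rangle_{(1)}$. The Cauchy--Schwarz inequality concludes.
\end{pf}

We shall twice trade large rare departures for small frequent ones. Given $G\in\mathscr{G}$ and a function $t$ on $\F$ with values in $\{0\}\cup[1,\infty)$ and $\bar t=\int t\,dG>0$, define
\[
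G^t=\frac1{\bar t}\sum_{f:\,t(f)>0}t(f)\,G\{f\}\,\delta_{f/\sqrt{t(f)}}\ \in\mathscr{G}.
\]
If $\varphi(f)$ is any of $f\otimes f$, $\|f\|_2^2$ and $\Delta(f)^2$, then
\begin{equation}\label{split}
\int\varphi\,dG^t=\frac1{\bar t}\int_{\{t>0\}}\varphi\,dG .
\end{equation}

\section{Test statistic and minimax optimality}

\subsection{Test statistic}

\noindent Put $\pi_j=n_j/n$. The statistic of Balogoun et al (2018) is $\widehat T_n=\sum_j\sum_{\ell\ne j}\pi_\ell\widehat\Gamma_{j\ell}$, where
\[
\widehat\Gamma_{j\ell}=\sum_{i\ne i'}\frac{K(X_i^{(j)},X_{i'}^{(j)})}{n_j(n_j-1)}+\sum_{i\ne i'}\frac{K(X_i^{(\ell)},X_{i'}^{(\ell)})}{n_\ell(n_\ell-1)}-2\sum_{i,i'}\frac{K(X_i^{(j)},X_{i'}^{(\ell)})}{n_jn_\ell}.
\]
Its expectation is the squared GMMD,
\begin{equation}\label{gam}
\gamma=\sum_{j,\ell}\pi_\ell\|m_j-m_\ell\|_\Hk^2\ \ge\ \sum_j\|m_j-\bar m\|_\Hk^2,\qquad\bar m=\frac1k\sum_jm_j ,
\end{equation}
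the inequality holding because $\bar m$ minimizes $g\mapsto\sum_j\|m_j-g\|_\Hk^2$.

Let $Z_1,\dots,Z_n$ be the pooled observations, and let $j(u)$ be the index of the sample containing $Z_u$. Then $\widehat T_n=\sum_{u\ne v}a_{uv}K(Z_u,Z_v)$, where, for $j=j(u)$ and $\ell=j(v)$,
\[
a_{uv}=\frac{1+(k-2)\pi_j}{n_j(n_j-1)}\ \text{ if }j=\ell,\qquad a_{uv}=-\frac{\pi_j+\pi_\ell}{n_jn_\ell}\ \text{ if }j\ne\ell .
\]
This array is symmetric and $\sum_{v\ne u}a_{uv}=0$ for every $u$. Since $k/n\le1/N_-$,
\begin{equation}\label{A}
A:=\sum_{u\ne v}a_{uv}^2\le2\sum_j\Big(\frac1{n_j}+\frac kn\Big)^2+4\sum_{j,\ell}\frac{\pi_j^2}{n_jn_\ell}\le\frac{10k}{N_-^2}.
\end{equation}
For a uniform random permutation $\sigma$, let $\widehat T_n^\sigma=\sum_{u\ne v}a_{\sigma(u)\sigma(v)}K(Z_u,Z_v)$, and let $\widehat t$ be its $(1-\alpha)$-quantile given the data. The \emph{GMMD test} is $\psi_K=\mathbf 1\{\widehat T_n>\widehat t\,\}$. By exchangeability, it has level $\alpha$.

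The next lemma is a form of the classical variance formula for permutation statistics (see Mantel, 1967).

\begin{lem}\label{perm}
For every symmetric array $(g_{uv})_{u\ne v}$,
\[
\E_\sigma\Big(\sum_{u\ne v}a_{\sigma(u)\sigma(v)}g_{uv}\Big)^2\le\frac{8A}{n^2}\sum_{u\ne v}g_{uv}^2 .
\]
\end{lem}

\begin{pf}
Subtract from $g$ its orthogonal projection on the arrays $(x_u+x_v)_{u\ne v}$. The left side is unchanged, $A':=\sum g_{uv}^2$ does not increase, and the row sums of $g$ become zero. The sums of $g_{uv}g_{uv'}$ and of $g_{uv}g_{u'v'}$ over distinct indices are then $-A'$ and $2A'$, and likewise for $a$. So the left side equals
\[
\frac{AA'}{n(n-1)}\Big(2+\frac4{n-2}+\frac4{(n-2)(n-3)}\Big)=\frac{2AA'}{n(n-3)},
\]
and $n\ge4$.
\end{pf}

Put $K_{uv}=\langle K(Z_u,\cdot)-m_{j(u)},K(Z_v,\cdot)-m_{j(v)}\rangle_\Hk$ and $y_j=\sum_\ell(\pi_j+\pi_\ell)(m_j-m_\ell)$. Expanding each $K(Z_u,Z_v)$ gives the orthogonal decomposition
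\begin{equation}\label{dec}
\widehat T_n=\gamma+L+\sum_{u\ne v}a_{uv}K_{uv},\qquad L=\sum_j\frac2{n_j}\sum_i\Big(y_j(X_i^{(j)})-\E y_j(X_i^{(j)})\Big).
\end{equation}

\begin{lem}\label{rough}
Suppose that $\Pb_j\le B\Q$ for all $j$ and some probability $\Q$. Then $\E L^2\le16B\|K\|_\Q\,\gamma/N_-$. If moreover $\gamma\ge M\sqrt k\,\|K\|_\Q/N_->0$, then
\[
1-\E\psi_K\le\frac{64B}M+\frac{400B^2}{\alpha M^2}.
\]
\end{lem}

\begin{pf}
We have $\|y_j\|_\Hk^2\le(1+k\pi_j)\sum_\ell(\pi_j+\pi_\ell)\|m_j-m_\ell\|_\Hk^2$ and $(1+k\pi_j)/n_j\le2/N_-$. Hence $\sum_j\|y_j\|_\Hk^2/n_j\le4\gamma/N_-$, and (\ref{emb}) gives the bound on $\E L^2$.

Next, $\E K_{uv}^2\le\E K(Z_u,Z_v)^2\le B^2\|K\|_\Q^2$. By (\ref{A}), (\ref{dec}) and Lemma \ref{perm},
\[
\mathrm{Var}(\widehat T_n)\le\Big(\frac{16B}M+\frac{20B^2}{M^2}\Big)\gamma^2,\qquad\E(\widehat T_n^\sigma)^2\le\frac{80B^2}{M^2}\gamma^2 .
\]
If the test accepts, then $\widehat T_n\le\gamma/2$ or $\widehat t\ge\gamma/2$, and the latter implies $\E_\sigma(\widehat T_n^\sigma)^2\ge\alpha\gamma^2/4$. The inequalities of Chebyshev and Markov finish the proof.
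\end{pf}

\subsection{Optimality in finite samples}

\noindent Let $\rho_{\mathrm{GMMD}}=\inf_K\rho(\psi_K)$, the infimum being over non-random kernels.

\begin{thm}\label{rate}
Assume $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$. There are $c_1,c_2>0$, depending only on $\alpha,\beta,B$, such that for all $k\ge2$ and all sample sizes $n_j\ge2$,
\[
\frac{c_1}{\sqrt{1+\tau}}\ \omega\Big(\frac1{N_+\sqrt k}\Big)\le\rho^*\le\rho_{\mathrm{GMMD}}\le c_2\,\omega\Big(\frac1{N_-\sqrt k}\Big).
\]
In particular, $\rho_{\mathrm{GMMD}}\le(c_2/c_1)\sqrt{(1+\tau)N_+/N_-}\ \rho^*$.
\end{thm}

\begin{pf}
\emph{Upper bound.} Choose $M\ge1$ for which the bound of Lemma \ref{rough} is at most $\beta$. Put $r=M/(N_-\sqrt k)$ and let $\eps>\omega(r)$. If $\Theta(\eps)$ is empty, then $\rho_{\mathrm{GMMD}}\le\eps$. Otherwise, let $K$ be the kernel $C^*$ of Lemma \ref{mod}(ii) with $q=1$. For every $\theta\in\Theta(\eps)$, (\ref{gam}) gives
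\[
\gamma\ge\sum_j|f_j|_K^2=k\,\langle K,C_{G_\theta}\rangle_{(1)}\ge kr\|K\|_\mu=M\sqrt k\,\|K\|_\mu/N_- .
\]
So $\E_\theta\psi_K\ge1-\beta$. Therefore $\rho_{\mathrm{GMMD}}\le\omega(r)$, and by Lemma \ref{mod}(i) we may take $c_2=\sqrt M$.

\emph{Lower bound.} Now put $r=1/(N_+\sqrt k)$, and take $G$ with $\|C_G\|_{(1)}\le r$ and $\eps:=\Delta(G)>0$. By Lemma \ref{mod}(iii), $\int\|f\|_2^2\,dG\le\tau/N_+$. Let $t(f)=2\Delta(f)^2/\eps^2$ when this number is at least $1$, and $t(f)=0$ otherwise. Then $\bar t\ge1$, and $\Delta=\eps/\sqrt2$ on the support of $G^t$. By (\ref{split}), the event $\{\|f\|_2^2\le2\tau/N_+\}$ has $G^t$-probability at least $1/2$.

Condition $G^t$ on this event and multiply $f$ by $\lambda=\sqrt{c_0/(1+\tau)}$, where $c_0\le1/4$ is chosen below. On the support of the resulting law $G'$,
\[
\Delta(f)=\lambda\eps/\sqrt2,\qquad 2N_+\|f\|_2^2\le1 .
\]
Moreover $2\lambda^2C_G-C_{G'}$ is a nonnegative combination of kernels $f\otimes f$. Its inner product with $C_{G'}$ is thus nonnegative, and so $\|C_{G'}\|_{(1)}\le2\lambda^2r$.

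Group the samples into $\lfloor k/2\rfloor$ pairs. Independently for each pair, draw $f\sim G'$ and a uniform sign $s$, and give the two samples the densities $1+sf$ and $1-sf$. A remaining sample gets the density $1$. Every tuple so obtained has average $1$ and lies in $\Theta(\lambda\eps/\sqrt3)$.

Let $x=\langle f,f'\rangle_2$ for independent $f,f'\sim G'$, so that $|2N_+x|\le1$. When all observations have law $\mu$, the likelihood ratio of the mixture for the pair $(j,\ell)$ has second moment
\[
\E(1+sx)^{n_j+n_\ell}\le\E\cosh(2N_+x)\le1+4N_+^2\|C_{G'}\|_{(1)}^2\le1+\frac{16c_0^2}k .
\]
The full likelihood ratio therefore has second moment at most $e^{8c_0^2}$, and a test of level $\alpha$ has average power at most $\alpha+(e^{8c_0^2}-1)^{1/2}$. This is less than $1-\beta$ for a suitable $c_0=c_0(\alpha,\beta)$. Hence $\rho^*\ge\lambda\eps/\sqrt3$, and it remains to take the supremum over $G$. The last assertion of the theorem follows from Lemma \ref{mod}(i).
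\end{pf}

\begin{rmk}
Taking $D=0$ gives $\tau\le N_+$. So, for samples of bounded size, no test improves on the best GMMD test by more than a constant factor, whatever $\mathcal{X}$, $\F$ and $\Delta$ are. This covers thresholding tests, scans and tests based on trained classifiers. Taking $D=k$ gives the same conclusion for comparable sample sizes with $N_+w_k^2=O(1)$, and in particular for all comparable sizes when $\F$ spans a space of dimension at most $k$.
\end{rmk}

\subsection{Asymptotic power of the test}

\noindent In the rest of Section 4, $k\to\infty$ and all samples have the same size $N\ge2$, which may depend on $k$. We put
\[
\nu=\sqrt{kN(N-1)/2},\qquad\text{so that}\quad kN^2/4\le\nu^2\le kN^2/2 .
\]
In this subsection the sample space, the laws and the kernel may also depend on $k$.

\begin{lem}\label{clt}
Suppose that $\Pb_j\le B\Q$ for all $j$, $\|K\|_\Q=1$ and $\|K\|_\infty=o(\nu)$. Let $(c_{uv})_{u\ne v}$ be symmetric and non-random, with
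\begin{equation}\label{coef}
\max_{u\ne v}|c_{uv}|=O(1/\nu),\qquad\max_u\sum_{v\ne u}|c_{uv}|=O(N/\nu).
\end{equation}
If the variance of $W=\sum_{u<v}c_{uv}K_{uv}$ tends to $V$, then $W\stackrel{\mathscr{D}}{\to}\mathcal{N}(0,V)$.
\end{lem}

\begin{pf}
We may assume $V>0$. The variables $W_{uv}=c_{uv}K_{uv}$ satisfy $\E(W_{uv}\mid Z_u)=\E(W_{uv}\mid Z_v)=0$. For such sums, Proposition 3.2 of de Jong (1987) gives asymptotic normality when the three sums over distinct indices
\[
S_1=\sum\E W_{uv}^4,\quad S_2=\sum\E W_{uv}^2W_{uv'}^2,\quad S_3=\sum\E W_{uv}W_{vu'}W_{u'v'}W_{v'u}
\]
are $o(\mathrm{Var}(W)^2)$. By (\ref{coef}),
\begin{equation}\label{row}
\max_u\sum_{v\ne u}c_{uv}^2=O(1/n).
\end{equation}
Since $|K_{uv}|\le4\|K\|_\infty$ and $\E K_{uv}^2\le B^2$, we have $S_1=O(\|K\|_\infty^2/\nu^2)$. Applying (\ref{emb}) to $g=K(Z_u,\cdot)-m_{j(u)}$ gives $\E(K_{uv'}^2\mid Z_u)\le4B\|K\|_\infty$, whence $S_2=O(\|K\|_\infty/n)$. Finally, the Cauchy--Schwarz inequality and independence give $|\E(K_{uv}K_{u'v'})(K_{vu'}K_{v'u})|\le B^4$, whence $S_3=O(nN^3/\nu^4)=O(1/k)$. All three sums tend to $0$.
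\end{pf}

\begin{prop}\label{power}
Let $d\Pb_j=(1+h_j)\,d\Q$, with $\max_j\|h_j\|_\infty=O(1)$ and $k^{-1}\sum_j\|h_j\|_\infty\to0$. Let $m$ be the mean element of $\Q$, put $\widetilde K(x,y)=\langle K(x,\cdot)-m,K(y,\cdot)-m\rangle_\Hk$, and suppose that $\|\widetilde K\|_\Q>0$ and $\|K\|_\infty=o(\nu\|\widetilde K\|_\Q)$. Then
\[
\E\psi_K=\Phi\Big(\frac{\nu\Lambda}{\|\widetilde K\|_\Q}-z_\alpha\Big)+o(1),\qquad\Lambda=\frac1{k-1}\sum_j\|m_j-\bar m\|_\Hk^2 .
\]
\end{prop}

\begin{pf}
The rows of $a$ sum to zero, so we may assume that $K=\widetilde K$ and $\|K\|_\Q=1$. Here $\gamma=2(k-1)\Lambda$, and
\[
U:=\frac{\nu\,\widehat T_n}{2(k-1)}=\sum_{u<v}c_{uv}K(Z_u,Z_v),
\]
with $c_{uv}=1/\nu$ within samples and $c_{uv}=-(N-1)/((k-1)N\nu)$ between samples. This array satisfies (\ref{coef}), and $\sum_{u<v}c_{uv}^2\to1$.

Put $e_u=\|h_{j(u)}\|_\infty$ and
\[
R_{uv}=K(Z_u,Z_v)-K_{uv}=m_{j(v)}(Z_u)+m_{j(u)}(Z_v)-\langle m_{j(u)},m_{j(v)}\rangle_\Hk .
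\]
As $K$ is centered, $m_j=\int K(\cdot,y)h_j(y)\,d\Q(y)$, so $\E R_{uv}^2=O(e_u^2+e_v^2)$. Consequently $\E K_{uv}^2=\E K(Z_u,Z_v)^2-\E R_{uv}^2=1+O(e_u+e_v)$. Since $n^{-1}\sum_ue_u\to0$, (\ref{row}) shows that every array $c'$ satisfying (\ref{coef}) has
\begin{equation}\label{var}
\mathrm{Var}\Big(\sum_{u<v}c'_{uv}K_{uv}\Big)=\sum_{u<v}(c'_{uv})^2+o(1).
\end{equation}
By Lemma \ref{rough}, $\nu L/(2(k-1))$ has second moment $O(\nu\Lambda/\sqrt k)$. Thus (\ref{dec}) and Lemma \ref{clt} give
\begin{equation}\label{U}
U=\nu\Lambda+W+o_P(1+\nu\Lambda),\qquad W\stackrel{\mathscr{D}}{\to}\mathcal{N}(0,1).
\end{equation}

For the threshold we use the device of Hoeffding (1952). Let $\sigma,\sigma'$ be independent uniform permutations, put $c^\sigma_{uv}=c_{\sigma(u)\sigma(v)}$, and let $U^\sigma$ be the corresponding statistic. Lemma \ref{perm}, applied to $g=R$ and to $g=c^{\sigma'}$, shows that $\sum c^\sigma_{uv}R_{uv}$ and $\sum c^\sigma_{uv}c^{\sigma'}_{uv}$ tend to $0$ in $L^2$. For reals $x,y$, the array $c'=xc^\sigma+yc^{\sigma'}$ satisfies (\ref{coef}), and $\sum_{u<v}(c'_{uv})^2\to x^2+y^2$ in probability. Applying (\ref{var}) and Lemma \ref{clt} conditionally on $(\sigma,\sigma')$, we obtain $xU^\sigma+yU^{\sigma'}\stackrel{\mathscr{D}}{\to}\mathcal{N}(0,x^2+y^2)$.

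Hence the distribution function $\widehat F$ of $U^\sigma$ given the data satisfies $\E\widehat F(t)\to\Phi(t)$ and $\E\widehat F(t)^2\to\Phi(t)^2$ for every $t$. Its $(1-\alpha)$-quantile therefore tends to $z_\alpha$ in probability. Together with (\ref{U}), this proves the result along every subsequence on which $\nu\Lambda$ converges in $[0,\infty]$, which suffices.
\end{pf}

\subsection{The exact minimax constant}

\noindent We now fix $(\mathcal{X},\mu,\F,\Delta)$ and add two assumptions.

\medskip
\noindent$(\mathscr{A}_3)$: $\mathcal{X}$ is a compact metric space, $\mu$ has full support, and $\F$ is a set of continuous functions that is compact for the uniform norm.

\medskip
\noindent$(\mathscr{A}_4)$: $n_1=\cdots=n_k=N\ge2$, $k\to\infty$ and $\tau\to0$.
\medskip

\noindent Under $(\mathscr{A}_3)$ one has $w_D\to0$, so $\tau\to0$ holds automatically if $N$ is bounded. It holds for $N=o(k^{2s/d})$ if $w_D=O(D^{-s/d})$, as for H\"older balls of smoothness $s$ on $[0,1]^d$. It holds for every $N$ if $\F$ is finite-dimensional.

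Let $f_{\max}=\max_{f\in\F}\|f\|_\infty$, and let $\mathscr{Q}$ be the set of continuous densities $q\ge f_{\max}$. For $q\in\mathscr{Q}$, denote by $\Theta_q(\eps)$ the set of tuples $p_j=q+f_j$ with $f_j\in\F$, $\sum_jf_j=0$ and $k^{-1}\sum_j\Delta(f_j)^2\ge\eps^2$. Put
\[
z=z_\alpha+z_\beta>0,\qquad\eps_q=\omega_q\bigg(\frac{z}{\sqrt{kN(N-1)/2}}\bigg).
\]

\begin{thm}\label{sharp}
Assume $(\mathscr{A}_1)$ to $(\mathscr{A}_4)$.

\noindent(i) Let $q\in\mathscr{Q}$ and $0<\delta<1$. Every sequence of tests $\psi_k$ having level $\alpha$ at the single null point $p_1=\cdots=p_k=q$ satisfies
\[
\limsup_{k\to\infty}\ \inf_{\theta\in\Theta_q((1-\delta)\eps_q)}\E_\theta\psi_k<1-\beta .
\]
(ii) For every $q\in\mathscr{Q}$ there are non-random kernels $K_k$ whose GMMD tests $\psi_k=\psi_{K_k}$ satisfy
\begin{equation}\label{att}
\liminf_{k\to\infty}\ \inf_{\theta\in\Theta_q((1+\delta)\eps_q)}\E_\theta\psi_k\ge1-\beta\qquad\text{for all }\delta>0 .
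\end{equation}
(iii) There is one sequence of tests of level $\alpha$ that satisfies (\ref{att}) for all $q\in\mathscr{Q}$. It chooses a kernel from $O(\log k)$ of the samples and applies the GMMD test to the others.
\end{thm}

\begin{pf}
We write $d\Q=q\,d\mu$.

\emph{Step 1: two consequences of compactness.} Let $(g_i)_{i\ge1}$ be dense in the unit ball of the continuous functions on $\mathcal{X}$, and put $K_0=\sum_i2^{-i}g_i\otimes g_i$. The map $f\mapsto|f|_{K_0}$ is continuous on $\F$ and vanishes only at $0$. So for every $x>0$ there is $M_x<\infty$ with $\|f\|_\infty\le x+M_x|f|_{K_0}^2$ on $\F$. Hence, for any sequence $G=G_k$ in $\mathscr{G}$,
\begin{equation}\label{c1}
\int|f|_{K_0}^2\,dG\to0\quad\Longrightarrow\quad\int\|f\|_\infty\,dG\to0 .
\end{equation}
Also $\int|f|_{K_0}^2\,dG\le\|C_G\|_{(1)}$ and $\|C_G\|_\infty\le\int\|f\|_\infty\,dG\le1$. Considering separately the subsequences on which $\|C_G\|_{(1)}$ tends to $0$ and those on which it stays away from $0$, we get
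\begin{equation}\label{c2}
\liminf\nu\|C_G\|_{(q)}>0\quad\Longrightarrow\quad\|C_G\|_\infty=o\big(\nu\|C_G\|_{(q)}\big).
\end{equation}

\emph{Step 2: a least favourable prior.} Fix $\eta\in(0,1)$ and an integer $b\ge1$ such that
\[
\frac{(1-\eta)^3}{1+2\eta}\ge(1-\delta)^2,\qquad1+\frac2{2b-1}\le\frac1{1-\eta}.
\]
By Lemma \ref{mod}(i) there is $G$ with $\|C_G\|_{(q)}\le(1-\eta)z/\nu$ and $\Delta(G)\ge(1-\eta)\eps_q$. By Lemma \ref{mod}(iii), $S=\int\|f\|_2^2\,dG$ satisfies $NS=O(\tau)\to0$. Put
\[
t(f)=\max\big\{1,\ \eta\Delta(f)^2/\Delta(G)^2,\ \eta\|f\|_2^2/S\big\},
\]
so that $1\le\bar t\le1+2\eta$. By (\ref{split}), $C:=C_{G^t}=C_G/\bar t$ and $\Delta(G^t)^2=\Delta(G)^2/\bar t$. On the support of $G^t$ we have $\Delta(f)^2\le\Delta(G)^2/\eta$ and $\|f\|_2^2\le S/\eta$.

Form $\lfloor k/(2b)\rfloor$ blocks of $2b$ samples. Independently for each block, draw $f\sim G^t$ and a uniform vector of signs $(s_j)$ with sum zero, and put $p_j=q+s_jf$. The remaining samples get the density $q$. The average density is exactly $q$. The variable $k^{-1}\sum_j\Delta(f_j)^2$ has mean $(1-o(1))\Delta(G)^2/\bar t$ and variance $O(\Delta(G)^4/k)$. So the prior probability of $\Theta_q((1-\delta)\eps_q)$ tends to $1$.

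\emph{Step 3: proof of (i).} Under $\Q^{\otimes n}$, the likelihood ratio of the mixture is $\prod_i(1+Y_i)$, where the $Y_i$ are i.i.d.\ and centered, one for each block. Explicitly,
\[
Y_i=\sum_{I\ne\emptyset}\E\Big(\prod_{u\in I}s_{j(u)}\Big)\int\prod_{u\in I}\frac{f(Z_u)}{q(Z_u)}\,dG^t(f),
\]
where $I$ runs over the subsets of the $2bN$ indices of block $i$. The terms are orthogonal, and those with $|I|$ odd vanish by the symmetry of the signs.

Let $x=\langle f,f'/q\rangle_2$ for independent $f,f'\sim G^t$. Then $|x|\le S/(\eta f_{\max})=o(1/N)$ and $\E x^2=\|C\|_{(q)}^2=O(\nu^{-2})$. The terms with $|I|\ge4$ thus have total second moment at most
\[
\sum_{l\ge4}\frac{(2bN)^l}{l!}\,\E|x|^l=o(N^2\,\E x^2)=o(1/k).
\]
The terms with $|I|=2$, summed over all blocks, give
\[
W=\sum_{u<v}e_{uv}\frac{C(Z_u,Z_v)}{q(Z_u)q(Z_v)} .
\]
Here $e_{uv}=0$ unless $u,v$ lie in the same block, in which case $e_{uv}=1$ within a sample and $e_{uv}=-1/(2b-1)$ between samples. Counting pairs,
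\[
\mathrm{Var}(W)\le\Big(1+\frac2{2b-1}\Big)\nu^2\|C\|_{(q)}^2\le(1-\eta)z^2 .
\]
Passing to a subsequence, let $\mathrm{Var}(W)\to V\le(1-\eta)z^2$. Then $\sum_i\E Y_i^2\to V$ and $\sum_iY_i=W+o_P(1)$.

If $V=0$, the likelihood ratio tends to $1$ in $L^2$, and the average power of $\psi_k$ is at most $\alpha+o(1)$. If $V>0$, then by (\ref{c2}) Lemma \ref{clt} applies to the centered kernel $C/(\|C\|_{(q)}\,q\otimes q)$ with $c_{uv}=e_{uv}\|C\|_{(q)}$. Thus $\sum_iY_i\stackrel{\mathscr{D}}{\to}\mathcal{N}(0,V)$. By Feller's converse to the Lindeberg theorem, the $Y_i$ satisfy the Lindeberg condition, so $\max_i|Y_i|\to0$ and $\sum_iY_i^2\to V$ in probability. It follows that
\[
\sum_i\log(1+Y_i)\stackrel{\mathscr{D}}{\to}\mathcal{N}(-V/2,V).
\]
By the Neyman--Pearson lemma and Le Cam's third lemma, the average power of $\psi_k$ is at most $\Phi(\sqrt V-z_\alpha)+o(1)$. In both cases its upper limit is at most $\Phi(z\sqrt{1-\eta}-z_\alpha)<1-\beta$. With Step 2, this proves (i).

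\emph{Step 4: the kernel and the proof of (ii).} Let $\tilde q\ge f_{\max}$ be bounded and measurable. Apply Lemma \ref{mod}(ii) at $\tilde q$, with $r=z/\nu$ and $\tilde\eps=(1+1/k)\,\omega_{\tilde q}(r)$, and define
\begin{equation}\label{ker}
K[\tilde q](x,y)=\frac{C^*(x,y)}{\|C^*\|_{(\tilde q)}\,\tilde q(x)\tilde q(y)}+\nu^{-1/2}K_0(x,y).
\end{equation}
If the set $\mathscr{C}$ of that lemma is empty, put $K[\tilde q]=K_0$. We prove the following statement about non-random sequences, which gives (ii) on taking $\tilde q=q$ and $J=\emptyset$.

\medskip
\noindent\emph{Claim. Let $\|\tilde q-q\|_\infty\to0$, $K=K[\tilde q]$ and $\theta\in\Theta_q((1+\delta)\eps_q)$. Let $J\subset\{1,\dots,k\}$ satisfy $|J|=o(k)$ and $\sum_{j\in J}|f_j|_K^2=o(\sum_j|f_j|_K^2)$. Then the GMMD test applied to the samples outside $J$ has power at least $1-\beta-o(1)$.}
\medskip

The ratio of the norms $\|\cdot\|_{(\tilde q)}$ and $\|\cdot\|_{(q)}$ tends to $1$ uniformly, so $\tilde\eps/\eps_q\to1$ by Lemma \ref{mod}(i). For large $k$ we thus have $C_{G_\theta}\in\mathscr{C}$, and Lemma \ref{mod}(ii) yields
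\begin{equation}\label{sig}
\Lambda_0:=\frac1k\sum_j|f_j|_K^2\ \ge\ \frac z\nu+\frac{\nu^{-1/2}}k\sum_j|f_j|_{K_0}^2 .
\end{equation}
Let $k'=k-|J|$. Since $\sum_jf_j=0$, the quantity $\Lambda$ of Proposition \ref{power} for the retained samples is
\[
\Lambda=\frac1{k'-1}\Big(\sum_{j\notin J}|f_j|_K^2-\frac1{k'}\Big|\sum_{j\in J}f_j\Big|_K^2\Big)=(1+o(1))\Lambda_0 ,
\]
and the corresponding $\nu$ changes by a factor $1+o(1)$.

In $L^2(\Q\otimes\Q)$, the kernel $K$ is at distance $o(1)$ from $C^*/(\|C^*\|_{(q)}\,q\otimes q)$, which is centered and has norm $1$. As centering is an orthogonal projection, $\|K\|_\Q\to1$ and $\|\widetilde K\|_\Q\to1$. Since $\nu\|C^*\|_{(\tilde q)}>z$, (\ref{c2}) gives $\|K\|_\infty=o(\nu)$. Finally $\Pb_j\le2\Q$.

On a subsequence where $\nu\Lambda_0\to\infty$, Lemma \ref{rough} applies with $M\to\infty$, and the power tends to $1$. On a subsequence where $\nu\Lambda_0$ is bounded, (\ref{sig}) gives $k^{-1}\sum_j|f_j|_{K_0}^2=O(\nu^{-1/2})$, so $k^{-1}\sum_j\|f_j\|_\infty\to0$ by (\ref{c1}). Proposition \ref{power} then applies with $h_j=f_j/q$, and by (\ref{sig}) the power is at least $\Phi(z-z_\alpha)-o(1)=1-\beta-o(1)$. The claim is proved.

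\emph{Step 5: proof of (iii).} Let $J$ be a uniform random subset of $\{1,\dots,k\}$ of size $R=\lceil\log_8k\rceil$. Partition $\mathcal{X}$ into cells of $\mu$-measure at least $R^{-1/4}$ whose largest diameter tends to $0$ as $k\to\infty$. This is possible because the Voronoi cells of a finite net have positive measure, and the net may be refined as slowly as needed. Form the histogram of $(X_1^{(j)})_{j\in J}$ on this partition, and let $\widehat q$ be its maximum with $f_{\max}$. The test is the GMMD test with kernel $K[\widehat q]$ on the samples outside $J$. Given $J$, these samples are independent of $\widehat q$, so the test has level $\alpha$.

Let $\theta\in\Theta_q((1+\delta)\eps_q)$. The observed frequency of a cell $E$ has mean $\Q(E)$ and variance at most $\Q(E)/R$, because sampling without replacement gives nonpositive covariances. Hence, with probability at least $1-x^{-2}R^{-1/2}$, every frequency is within $x\mu(E)$ of its mean. As $q$ is uniformly continuous and $q\ge f_{\max}$, it follows that $\|\widehat q-q\|_\infty\to0$ in probability, uniformly in $\theta$.

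There are at most $R$ cells, so $\widehat q$ takes at most $4^R\le4k^{2/3}$ values. For each of the corresponding kernels $K$, the mean of $\sum_{j\in J}|f_j|_K^2$ is $(R/k)\sum_j|f_j|_K^2$. By Markov's inequality and a union bound,
\[
\sum_{j\in J}|f_j|_K^2\le k^{-1/6}\sum_j|f_j|_K^2
\]
holds for all these kernels at once, with probability at least $1-4Rk^{-1/6}\to1$. The claim therefore applies conditionally on $(J,\widehat q)$, outside an event of vanishing probability. This gives (\ref{att}).
\end{pf}

\begin{rmk}
The kernel (\ref{ker}) solves a convex problem that depends on $(\F,\Delta)$. The test adapts to the unknown density $q$ at no asymptotic cost, but we do not claim adaptation to $\F$ or $\Delta$. For unequal sample sizes we have only Theorem \ref{rate}.
\end{rmk}

\section{Examples}

\noindent The two theorems reduce a minimax problem to the computation of $\omega$. We consider three cases, none of which involves a Hilbertian distance.

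\bigskip
\noindent\textbf{Case 1: a Kolmogorov--Smirnov distance.} Let $\mathcal{X}=\mathbb{R}/\mathbb{Z}$ with Lebesgue measure, let $\F$ be the set of $1$-Lipschitz functions with mean zero, and let $\Delta(f)$ be the supremum norm of the primitive of $f$ that has mean zero. If $N=o(k^2)$, the exact separation of Theorem \ref{sharp} at $q=1$ satisfies
\begin{equation}\label{ks}
\eps_1^2\sim\frac{(2\zeta(4/3))^{3/2}}{4\pi^2}\cdot\frac{z_\alpha+z_\beta}{\sqrt{kN(N-1)/2}},
\end{equation}
where $\zeta$ is the Riemann zeta function.

To see this, put $b_l=(2\pi|l|)^{-1}$ and $S_L=\sum_{0<|l|\le L}b_l^{4/3}$. The numbers $\lambda_l=\int|\widehat f(l)|^2\,dG$ are the diagonal Fourier coefficients of $C_G$, so $\sum_l\lambda_l^2\le\|C_G\|_{(1)}^2$. The inequalities of Minkowski and H\"older give
\[
\Delta(G)\le\sum_{l\ne0}b_l\lambda_l^{1/2}\le S_\infty^{3/4}\,\|C_G\|_{(1)}^{1/2}.
\]
Conversely, $f(x)=2t\sum_{l=1}^Lb_l^{1/3}\sin(2\pi lx)$ belongs to $\F$ for small $t>0$. If $G$ is uniform on its translates by multiples of $1/(2L+1)$, then $C_G$ is diagonal in the Fourier basis, $\|C_G\|_{(1)}=t^2S_L^{1/2}$ and $\Delta(G)=tS_L$. Hence $\omega(r)^2/r\to S_\infty^{3/2}$ as $r\to0$, which is (\ref{ks}). The nearly extremal kernels have Fourier coefficients proportional to $|l|^{-2/3}$, whereas those of the Cram\'er--von Mises kernel on the circle are proportional to $|l|^{-2}$.

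\bigskip
\noindent\textbf{Case 2: half-spaces.} Let $\mathcal{X}=[-\frac12,\frac12]^d$ with $d\ge3$ and Lebesgue measure. Let $\F$ consist of all $f$ with mean zero and $|f|\le1$, and let $\Delta(f)=\sup_H|\int_Hf\,d\mu|$, the supremum being over half-spaces. For two samples of size $N$, the separation is of order $N^{-1/2}$ in every dimension, since half-spaces form a Vapnik--Chervonenkis class. In contrast, for $k$ samples of bounded size,
\[
\rho^*\asymp\rho_{\mathrm{GMMD}}\asymp k^{-1/(d+2)} .
\]
So every test suffers from the dimension. By Theorem \ref{rate} and Lemma \ref{mod}(i), it suffices to show that $\omega(r)\asymp r^{2/(d+2)}$ for small $r$. Constants below depend on $d$.

Let $\Pi_l$ be the projection on the $l$-th level of the Haar system, which has rank at most $2^{ld}$. A hyperplane meets $O(2^{l(d-1)})$ dyadic cubes of side $2^{-l}$. Hence $\|\Pi_l\mathbf 1_H\|_2\lesssim2^{-l/2}$, and the Haar expansion of $\mathbf 1_H$ up to level $L$ has $L^1$ error $O(2^{-L})$. Thus $\Delta(f)\lesssim2^{-L}+\sum_{l=1}^L2^{-l/2}\|\Pi_lf\|_2$. Minkowski's inequality and Lemma \ref{mod}(iii) give $\omega(r)\lesssim2^{-L}+2^{L(d-2)/4}r^{1/2}$, and the choice $2^{-L}\asymp r^{2/(d+2)}$ yields the upper bound.

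For the lower bound, take a smooth $\varphi$ supported in $[-1,1]$, with $|\varphi|\le1$ and $\int_0^1\varphi\ne0$, that is orthogonal to the polynomials of degree less than $d$. Take a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/16,\infty)$. For $0<h\le1/8$, a unit vector $e$ and $|t|\le1/8$, the function
\[
f_{e,t}(x)=\varphi\Big(\frac{e\cdot x-t}h\Big)\,\chi\big(|x|^2-(e\cdot x)^2\big)
\]
is supported in $\mathcal{X}$, belongs to $\F$, and satisfies $\Delta(f_{e,t})\gtrsim h$.

Draw $(e,t)$ and $(e',t')$ independently and uniformly. The angle $\vartheta\in[0,\pi/2]$ between the lines $\mathbb{R}e$ and $\mathbb{R}e'$ has density $O(\vartheta^{d-2})$. Given $e$ and $e'$, the supports of the two functions meet with probability $O(h+\vartheta)$. To bound their inner product, integrate first along lines parallel to the direction in $\mathrm{span}(e,e')$ that is orthogonal to $e$. On such a line the first factor $\varphi$ is constant, the product of the two factors $\chi$ has bounded derivatives, and the second factor $\varphi$ has $d$ vanishing moments and a support of length at most $2h/\sin\vartheta$. By Taylor's formula, the line integral is $O(\min\{1,h/\vartheta\}^{d+1})$. The lines meeting the support of $f_{e,t}$ have a cross-section of measure $O(h)$. Therefore
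\[
\E\langle f_{e,t},f_{e',t'}\rangle_2^2\lesssim h^2\int_0^{\pi/2}\min\{1,h/\vartheta\}^{2d+2}(h+\vartheta)\,\vartheta^{d-2}\,d\vartheta\lesssim h^{d+2}.
\]
The empirical law $G$ of at least $h^{-d-2}$ independent copies of $f_{e,t}$ then has $\E\|C_G\|_{(1)}^2\lesssim h^{d+2}$ and $\Delta(G)\gtrsim h$. This gives $\omega(r)\gtrsim r^{2/(d+2)}$.

\bigskip
\noindent\textbf{Case 3: the factor $\sqrt{1+\tau}$ is needed.} Let $\mathcal{X}=\{-1,1\}^d$ with the uniform measure, and let $e_1,\dots,e_D$, $D=2^d-1$, be its nonconstant characters. Let $\F$ consist of all $f$ with mean zero and $|f|\le1$, and let $\Delta(f)=\max_i|\langle f,e_i\rangle_2|$. Then $\tau\le\sqrt{D/k}$. Suppose that $k\to\infty$ through even values, with equal sample sizes $N\ge D\ge k$. We claim that
\begin{equation}\label{gap}
\frac{(D/k)^{1/4}}{\sqrt{\log D}}\ \lesssim\ \frac{\rho_{\mathrm{GMMD}}}{\rho^*}\ \lesssim\ (D/k)^{1/4}.
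\end{equation}

The upper bound is Theorem \ref{rate}. For the lower bound, consider any sequence of kernels $K$, which we may assume centered under $\mu$. The test with $K=0$ never rejects, so let $K\ne0$. Then $\|K\|_\infty\le(D+1)\|K\|_\mu=o(\nu\|K\|_\mu)$. Since $\sum_i|e_i|_K^4\le\|K\|_\mu^2$, some $i$ satisfies $|e_i|_K^2\le\|K\|_\mu/\sqrt D$. Take $p_j=1+(-1)^j\eps e_i$ with $\eps^2=z\sqrt D/(2\nu)\to0$. This tuple lies in $\Theta(\eps)$, and by Proposition \ref{power} the power of $\psi_K$ against it is at most $\Phi(z/2-z_\alpha)+o(1)$, which is eventually below $1-\beta$. Thus $\rho_{\mathrm{GMMD}}^2\gtrsim\sqrt{D/k}/N$.

On the other hand, put $t=\{2N^{-1}\log(2kD/\min(\alpha,\beta))\}^{1/2}$. By Hoeffding's inequality, all the $kD$ sample means of the characters are within $t$ of their expectations with probability at least $1-\min(\alpha,\beta)$. Reject when one of them differs by more than $2t$ from its average over the $k$ samples. This test has level $\alpha$ and separation at most $4t$, so $\rho^*\lesssim\sqrt{(\log D)/N}$. This proves (\ref{gap}).

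Hence, in a model of dimension $D$, GMMD tests are rate optimal for every class and every norm as soon as $k$ is at least of order $D$, and this can fail when $k=o(D/\log^2D)$.

\end{document}
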